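# Gluon with Interacting Layers: Automatic Joint Smoothness and Optimal Communication Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of Gluon and its compressed variants rests on a layer-wise smoothness condition that, as stated, holds only for a sum of functions of single layers. We ask what remains true when smoothness is imposed on one layer at a time and nothing is assumed about how layers interact. We first prove that a lower bound on the loss is enough to control the interaction: the gradient is jointly Lipschitz up to a logarithm, for arbitrary layer norms and without convexity. The logarithm and its coefficient are sharp. We then determine the communication cost of federated learning in this class, up to logarithmic factors. For $n$ workers and $p$ high-dimensional layers of comparable size with $d$ parameters in total, reaching precision $\epsilon$ from an initial gap $\Delta$ takes
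$$\widetilde\Theta\left(\frac{nd}{p+\sqrt n}\cdot\frac{\Delta}{\epsilon^2}\right)$$
bits. This holds for the spectral norm used by Muon, and the lower bound covers randomized interactive first-order protocols with arbitrary encodings. Compressed Gluon is optimal for $n\ge p^2$. For $n\le p^2$, no compression scheme improves on sending one uncompressed layer per step, apart from logarithms.

## 1. Introduction

Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025) update each layer of a network through a linear minimization oracle (LMO) over a norm ball. Gluon (Riabinin et al., 2025) analyzes such methods with a separate norm and separate smoothness constants for every layer. Qian et al. (2026) carried this analysis to the federated problem
$$\min_{X\in\mathcal S}\Big\{f(X):=\frac1n\sum_{\tau=1}^n f^\tau(X)\Big\},\qquad f^\tau(X):=\mathbb E_{\xi\sim\mathcal D_\tau}[f_\xi(X)].\tag{1}$$
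Here $X=[X_1,\dots,X_p]\in\mathcal S=\mathcal S_1\times\dots\times\mathcal S_p$. The space $\mathcal S_i$ has dimension $d_i$, norm $\|\cdot\|_{(i)}$ and dual norm $\|\cdot\|_{(i)\star}$. We put $d=\sum_i d_i$ and write $\|\cdot\|_2$ for the Euclidean (Frobenius) norm.

**Layer-wise smoothness.** These two analyses, and later ones such as Qian and Richtárik (2026), require
$$\|\nabla_i f(X)-\nabla_i f(Y)\|_{(i)\star}\le\big(L_i^0+L_i^1\|\nabla_i f(X)\|_{(i)\star}\big)\|X_i-Y_i\|_{(i)}\tag{2}$$
for *all* $X,Y$. Taking $X_i=Y_i$ shows that $\nabla_i f$ depends on $X_i$ only. Hence $f(X)=\sum_i f_i(X_i)$, which excludes even a two-layer linear network.

The natural alternative is to impose (2) with the other layers frozen. This is the usual hypothesis of block coordinate descent (Nesterov, 2012), but it appears too weak for Gluon, which moves all layers at once. For example, $Axy$ is linear in each variable and has an arbitrarily large mixed derivative. Analyses that allow interaction therefore assume a bound on it, through joint smoothness (Gruntkowska et al., 2025a; Bystrov et al., 2026) or through constants attached to subsets of layers (Gruntkowska et al., 2025b).

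**Compression.** Compressed Gluon follows MARINA (Gorbunov et al., 2021) in transmitting compressed differences of consecutive local gradients. This saves a factor $\sqrt n$ in communication. The mechanism depends directly on the interaction, since the gradient of one layer must change little when *all* layers move. It is thus unclear whether the method converges with interacting layers, or whether any method retains the saving.

**Lower bounds.** The non-convex lower bounds of Huang et al. (2022) and Tyurin (2025) concern zero-respecting methods with prescribed compressors. Korhonen and Alistarh (2021) allow arbitrary messages, but their bound grows only logarithmically in $1/\epsilon$. These results do not address layer-wise smoothness.

**Contributions.**

1) We prove that a function that is smooth in each layer separately and bounded below is jointly smooth up to a sharp logarithm (Theorem 2.2). The estimate has no dependence on the layer dimensions or norms, and it extends to $(L^0,L^1)$-smoothness.

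2) We deduce convergence rates for Gluon and Compressed Gluon with no assumption on the interaction between layers (Theorem 3.3 and Corollary 3.4). To our knowledge these are the first such guarantees. The communication bound contains no norm-equivalence constant.

3) We prove a matching lower bound in bits (Theorem 4.1). Relative to $nd\Delta/\epsilon^2$, separable losses allow a saving of $p\sqrt n$, whereas interacting layers allow only $p+\sqrt n$. Table 1 collects the results.

**Table 1.** Leading term of the expected total communication needed for $\mathbb E[G(\hat X)]\le\epsilon$, with $G$ defined in (3). Entries are in units of $nd\Delta/\epsilon^2$, and logarithms are omitted. The first row is for Euclidean layers and exact gradients. The last row is for layers of comparable size.

| Method | Layers | Cost |
|---|---|---|
| Compressed Gluon (Qian et al., 2026) | separable | $1/(p\sqrt n)$ |
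| Compressed Gluon (Theorem 3.3) | interacting | $1/\sqrt n$ |
| One-Layer Gluon (Proposition 3.5) | interacting | $1/p$ |
| **Any protocol (Theorem 4.1)** | interacting | $\Omega\big(1/(p+\sqrt n)\big)$ |

## 2. Smoothness with Interacting Layers

We begin with the smoothness notion used in the rest of the paper.

**Definition 2.1.** A continuously differentiable $h:\mathcal S\to\mathbb R$ is *separately smooth* with constants $L_1,\dots,L_p>0$ if
$$\|\nabla_i h(X)-\nabla_i h(Y)\|_{(i)\star}\le L_i\|X_i-Y_i\|_{(i)}$$
whenever $X$ and $Y$ differ only in layer $i$.

We measure stationarity by the weighted criterion of Gluon, averaged over the layers:
$$G(X):=\frac1p\sum_{i=1}^p t_i\|\nabla_i f(X)\|_{(i)\star},\qquad t_i:=L_i^{-1/2}.\tag{3}$$

The example $Axy$ is unbounded below, which a loss function is not. Up to a logarithm, this is the only obstruction to joint smoothness.

**Theorem 2.2.** *Let $h$ be separately smooth and bounded below, and let $F:=h-\inf h$. For $X\ne Y$ put $r:=\sum_j\sqrt{L_j}\,\|X_j-Y_j\|_{(j)}$. Then, for every $i$,*
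$$\|\nabla_i h(X)-\nabla_i h(Y)\|_{(i)\star}\le\sqrt{L_i}\;r\left[4+\ln\Big(1+p+\frac{p\sqrt{F(X)}}{r}\Big)\right].\tag{4}$$
*If $X$ and $Y$ differ in a single layer, the bracket can be replaced by $4+\ln(1+\sqrt{F(X)}/r)$. The coefficient $1$ of the logarithm cannot be decreased.*

The proof, in Appendix A, follows a mixed difference quotient across scales. Separate smoothness lets this quotient change by at most $\ln2$ each time the scale doubles. At scale $\sqrt{F(X)}$ it must be of order one, since otherwise $h$ would fall below its infimum.

**Comparison with earlier work.** For convex $h$, positivity of the Hessian controls the off-diagonal blocks. This gives the bound $L\le\sum_iL_i$ of Nesterov (2012), and Theorem 2.2 is its non-convex counterpart. The local phenomenon is classical in analysis: bounded pure second derivatives make the gradient log-Lipschitz. See Bernstein's theorem on separate smoothness (surveyed by Krantz, 1983) and Yudovich (1963). Our extremal function resembles the example of Bahouri and Chemin (1994). Theorem 2.2 supplies the form that optimization needs, valid for all norms and dimensions and involving only the optimality gap at one point.

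### 2.1 The Case Where $L_i^1\neq0$

**Corollary 2.3.** *Let $f$ be continuously differentiable and bounded below. Suppose (2) holds whenever $X,Y$ differ only in layer $i$ and $L_i^1\|X_i-Y_i\|_{(i)}\le1$, where $(L_i^0,L_i^1)\neq(0,0)$. Then, for every $\Delta>0$, inequality (4) holds for $h=f$ on $\{f-\inf f\le\Delta\}$ with*
$$L_i=10L_i^0+20(L_i^1)^2\Delta .$$

The term $(L_i^1)^2\Delta$ is necessary. The function $\Delta\tanh x\tanh y$ satisfies the hypothesis with $L_i^0=0$ and $L_i^1=3$. At the origin its gap is $\Delta$, its gradient vanishes, and its mixed derivative equals $\Delta$.

## 3. Compressed Gluon with Interacting Layers

After the substitution $X_i\mapsto t_iX_i$ we may take $L_i=t_i=1$, and we do so from now on. A radius $\eta$ below corresponds to the radius $t_i\eta$ in the original variables.

**Assumption 3.1.** Each $f^\tau$ is separately smooth with constants $1$. The initial point satisfies
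$$f(X^0)-\inf f\le\Delta,\qquad f^\tau(X^0)-\inf f^\tau\le\bar\Delta\quad\text{for all }\tau.$$
The stochastic gradients are unbiased, and $\mathbb E_{\xi\sim\mathcal D_\tau}\|\nabla_i f_\xi(X)-\nabla_i f^\tau(X)\|_2^2\le\sigma^2$ for all $i,\tau,X$.

We take $\epsilon^2\le\Delta\le\bar\Delta$. The notation $\widetilde{\mathcal O}$ hides powers of $\ln(2d\bar\Delta/\epsilon^2)$, and $\bar\Delta$ enters our bounds in no other way.

We call a layer norm *standard* if it is one of the following. In each case $\|Z\|_{(i)\star}\le\rho_i\|Z\|_2$.

- The Euclidean norm, with $\rho_i=1$.
- The spectral norm on $\mathbb R^{m\times m'}$, with $\rho_i^2=\min\{m,m'\}$.
- The entrywise maximum norm, with $\rho_i^2=d_i$.

Messages are visible to all workers, shared randomness is free, and the communication cost is the total number of bits sent.

Theorem 2.2 controls gradient differences in the dual norm, so the compressor should be adapted to that norm. We combine atomic sparsification (Wang et al., 2018) with random rounding (Alistarh et al., 2017).

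**Lemma 3.2.** *For a standard norm and any $\omega\ge1$ and $\nu>0$, there is a random map $Q_i$ with*
$$\mathbb E[Q_i(Z)]=Z,\qquad\rho_i^2\,\mathbb E\|Q_i(Z)-Z\|_2^2\le\omega\big(\|Z\|_{(i)\star}+\nu\big)^2 .$$
*Sending $Q_i(Z)$ takes $\mathcal O\big(\omega^{-1}d_i\ln(2d_i)\,(1+\|Z\|_{(i)\star}/\nu)\big)$ bits in expectation.*

Algorithm 1 is the method of Qian et al. (2026) with this compressor, no momentum, periodic refreshes and a fresh minibatch at each step. *Rounding* a vector in $\mathcal S_i$ means rounding its entries to multiples of $\nu/d_i$. This changes it by at most $\nu$ in the dual norm.

**Algorithm 1: Compressed Gluon.** For $k=0,\dots,K-1$ and every layer $i$:

1. Worker $\tau$ computes the mean $h_i^{\tau,k}$ of $B$ fresh stochastic gradients at $X^k$.
2. If $\lceil\sqrt n\rceil$ divides $k$, every worker sends its rounded $h_i^{\tau,k}$, and $g_i^k$ is the mean of these messages.
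3. Otherwise every worker sends $y_i^{\tau,k}=Q_i(h_i^{\tau,k}-h_i^{\tau,k-1})$ using independent randomness, and $g_i^k=g_i^{k-1}+\frac1n\sum_\tau y_i^{\tau,k}$.
4. All workers compute the same $X_i^{k+1}\in\arg\min\{\langle g_i^k,X_i\rangle:\|X_i-X_i^k\|_{(i)}\le\eta\}$.

The output $\hat X$ is drawn uniformly from $X^0,\dots,X^{K-1}$.

**Theorem 3.3.** *Let Assumption 3.1 hold and let the norms be standard. Set*
$$\Lambda=20+2\ln\frac{p\bar\Delta}{\epsilon^2},\quad\nu=\frac{\epsilon}{32},\quad\eta=\frac{\nu}{p\Lambda},\quad\omega=\sqrt n,\quad K=\Big\lceil\frac{64\Lambda\Delta}{\epsilon^2}\Big\rceil,$$
*and take $B\ge\max\{1,\max_i\rho_i^2\sigma^2/\nu^2\}$. Then $\mathbb E[G(\hat X)]\le\epsilon$, and the expected communication cost is*
$$\widetilde{\mathcal O}\big(nd+\sqrt n\,d\Delta/\epsilon^2\big).$$

No Hessian variance assumption is needed. We have not tried to optimize the batch size.

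### 3.1 Gluon without Compression

**Corollary 3.4.** *Let $f$ be as in Corollary 2.3, with arbitrary layer norms and $f(X^0)-\inf f\le\Delta$. Normalize by the constants $L_i$ given there. Run step 4 with $g_i^k=\nabla_i f(X^k)$, and with $\eta$ and $K$ from Theorem 3.3 for $\bar\Delta=\Delta$. Then $\min_{k<K}G(X^k)\le\epsilon$.*

The separable theory gives $\mathcal O(\Delta/(p\epsilon^2))$ iterations, and this gain of $p$ cannot be kept. For Euclidean layers, $f(X)=h(X_1+\dots+X_p)$ has $G=\|\nabla h\|_2$. The $\Omega(\Delta/\epsilon^2)$ oracle bound of Carmon et al. (2020) for $1$-smooth $h$ in high dimension therefore applies.

### 3.2 One-Layer Gluon

Our second method is randomized block descent with an LMO step, in the spirit of Nesterov (2012) and Drop-Muon (Gruntkowska et al., 2025b). At each step a common layer $i$ is drawn uniformly. The workers send their rounded $h_i^{\tau,k}$, the messages are averaged, and step 4 is applied to that layer alone.

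**Proposition 3.5.** *Under the assumptions of Theorem 3.3, keep $\nu$ and $B$, and take $\eta=\epsilon/2$ and $K=\lceil4\Delta/\epsilon^2\rceil$. Then One-Layer Gluon achieves $\mathbb E[G(\hat X)]\le\epsilon$ with $\widetilde{\mathcal O}\big(nd\Delta/(p\epsilon^2)\big)$ bits in expectation.*

### 3.3 Communication Cost Analysis

Suppose $\Delta/\epsilon^2\ge\sqrt n$, so that the term $nd$ in Theorem 3.3 is dominated. Using Algorithm 1 for $n\ge p^2$ and One-Layer Gluon otherwise costs
$$\widetilde{\mathcal O}\left(\frac{nd}{p+\sqrt n}\cdot\frac{\Delta}{\epsilon^2}\right).\tag{5}$$
One might hope to multiply the two savings by sampling a layer and compressing its gradient difference. The next section rules this out for every protocol.

## 4. A Matching Lower Bound

A *$K$-round protocol* works as follows. In each round the workers first write bits on a common board. The board and the shared randomness determine who writes next and when the writing stops. Each worker $\tau$ then queries a point and privately receives the exact value and gradient of $f^\tau$ there.

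Bits and queries may be arbitrary measurable functions of what the worker has seen. The output $\hat X$ is the last query of worker $1$. With $\sigma=0$, both methods of Section 3 are of this form.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let the norms be standard, put $d_{\min}=\min_id_i$, and suppose*
$$n\ge C,\qquad\frac{\Delta}{\epsilon^2}\ge C(p+\sqrt n),\qquad d_{\min}\ge C\Big(n+\frac{\Delta}{\epsilon^2}\ln\frac{nK\Delta}{\epsilon^2}\Big).$$
*Consider a $K$-round protocol that achieves $\mathbb E[G(\hat X)]\le\epsilon$ on every instance satisfying Assumption 3.1 with $\sigma=0$ and $\bar\Delta=3\sqrt n\,\Delta$. On some such instance, its expected communication cost is at least*
$$c\,\frac{n\,p\,d_{\min}}{p+\sqrt n}\cdot\frac{\Delta}{\epsilon^2}.$$

When $d=\mathcal O(pd_{\min})$, this matches (5) up to logarithms. The number of rounds enters only through $\ln K$, so the bound allows a very large number of local steps. We do not determine the complexity for layers of very different sizes.

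The hard instance has about $\Delta/((p+\sqrt n)\epsilon^2)$ consecutive stages. To pass a stage, the workers must find a vector spread over all layers. Each worker holds a copy of it with noise about $\sqrt n$ times larger than the signal, so the search costs $\Omega(npd_{\min})$ bits. Switching this noise on and off creates curvature of order $\sqrt n$. We place that curvature along directions shared by all layers, so that a single layer sees only a $1/p$ fraction of it.

**Comparison with earlier techniques.** The randomly rotated chain and the soft projection come from Carmon et al. (2020), and smooth progress indicators from Arjevani et al. (2023). Each stage is a distributed Gaussian estimation problem (Braverman et al., 2016; Barnes and Özgür, 2021). Kim (2026) also uses Gaussian mean estimation to prove lower bounds for bit-constrained optimization. Our construction makes every link of the chain require a new estimation problem across all layers, while keeping the smoothness of each layer small.

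## A. Proofs for Smoothness with Interacting Layers

### A.1 Two Lemmas

**Lemma A.1.** *Let $F\ge0$ be separately smooth with constants $1$. Then $\|\nabla_jF\|_{(j)\star}^2\le2F$ for every $j$, and*
$$\sqrt{F(Y)}\le\sqrt{F(X)}+\sum_j\|X_j-Y_j\|_{(j)}.$$

*Proof.* Let $g=\|\nabla_jF(X)\|_{(j)\star}$. An LMO step of radius $g$ in layer $j$ decreases $F$ by at least $g^2/2$, so $g^2\le2F(X)$. A move of length $r$ in layer $j$ therefore leads to a value of at most
$$F(X)+\sqrt{2F(X)}\,r+r^2/2\le\big(\sqrt{F(X)}+r\big)^2.$$
Now change the layers one at a time. ∎

**Lemma A.2.** *Let $\phi:\mathbb R^2\to[0,\infty)$ be separately smooth with constants $1$. For $0<b\le R$,*
$$\frac{|\partial_1\phi(0,b)-\partial_1\phi(0,-b)|}{2b}\le\frac32+\ln\frac Rb+\frac{\phi(0,0)}{R^2}.$$

*Proof.* For $a,b>0$ define
$$\begin{aligned}M(a,b)&:=\frac{\phi(a,b)-\phi(-a,b)-\phi(a,-b)+\phi(-a,-b)}{4ab}\\&=\frac1{4b}\int_{-1}^1\big[\partial_1\phi(au,b)-\partial_1\phi(au,-b)\big]\,du .\end{aligned}$$
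The integral also defines $M(0,b)$, whose absolute value is the quantity to be bounded. Since $\partial_1\phi$ is $1$-Lipschitz in its first argument,
$$|M(a,b)-M(a',b)|\le\frac{|a-a'|}{2b}.\tag{6}$$
By symmetry, $|M(a,b)-M(a,b')|\le|b-b'|/(2a)$. Hence $|M(a,a)-M(a',a')|\le(a'-a)/a$ for $0<a<a'$. Summing over partitions of $[b,R]$ with mesh tending to zero gives
$$|M(b,b)-M(R,R)|\le\ln(R/b).$$

Smoothness in the first variable gives $\frac12[\phi(R,y)+\phi(-R,y)]\le\phi(0,y)+R^2/2$. Applying the same bound in the second variable shows that the mean of the four values $\phi(\pm R,\pm R)$ is at most $\phi(0,0)+R^2$. These values are nonnegative, so
$$|M(R,R)|\le1+\phi(0,0)/R^2.$$
Finally, $|M(0,b)-M(b,b)|\le1/2$ by (6). Adding the three estimates proves the lemma. ∎

### A.2 Proof of Theorem 2.2

Rescale so that all $L_j=1$.

**One layer.** Let $X,Y$ differ only in layer $j$. The case $j=i$ is Definition 2.1, so let $j\neq i$. Let $U$ be any unit vector in layer $i$, and put
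$$\phi(x,y)=F\Big(\frac{X+Y}2+xU+y\,\frac{Y-X}r\Big).$$
Apply Lemma A.2 with $b=r/2$ and $R=\sqrt{F(X)}+r$. Lemma A.1 gives $\phi(0,0)\le R^2$, so
$$|\langle\nabla_ih(Y)-\nabla_ih(X),U\rangle|\le r\Big[\frac52+\ln2+\ln\Big(1+\frac{\sqrt{F(X)}}r\Big)\Big].$$
Taking the supremum over $U$ proves the single-layer bound.

**All layers.** Pass from $X$ to $Y$ one layer at a time, with step lengths $r_j$, omitting steps of length zero. By Lemma A.1, $\sqrt F\le A:=\sqrt{F(X)}+r$ at all intermediate points. The single-layer bound and Jensen's inequality with weights $r_j/r$ give
$$\|\nabla_ih(X)-\nabla_ih(Y)\|_{(i)\star}\le\sum_jr_j\big[4+\ln(1+A/r_j)\big]\le r\big[4+\ln(1+pA/r)\big].$$
This is (4).

**Sharpness.** For $0\le x\le y\le1$ define
$$h(x,y)=xy(1-\ln y)-x^2/2,\qquad h(0,0)=0 .$$
Extend $h$ to $[-1,1]^2$ so that it is symmetric in $(x,y)$ and odd in each variable. Then extend it to $\mathbb R^2$ by clipping each argument to $[-1,1]$.

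On the original triangle, $\partial_1h=y-y\ln y-x$ and $\partial_2h=-x\ln y$. These expressions agree on the diagonal and tend to zero at the origin. The second vanishes at $x=0$ and at $y=1$. Thus $h$ is continuously differentiable on $\mathbb R^2$.

The pure second derivatives on the triangle are $-1$ and $-x/y$, so $h$ is separately smooth with constants $1$. Its range is $[-1/2,1/2]$, so $F(0,0)=1/2$. For $0<r\le1$,
$$\partial_1h(0,r)-\partial_1h(0,0)=r\big(1+\ln(1/r)\big).$$
The ratio of this quantity to the upper bound tends to $1$ as $r\to0$. ∎

### A.3 Proof of Corollary 2.3

Put $F=f-\inf f$, $g=\|\nabla_if(X)\|_{(i)\star}$ and $\ell=L_i^0+L_i^1g$. If $g>0$, an LMO step of radius $g/\ell$ is within the allowed range, and it shows that $g^2\le2\ell F(X)$. This also holds if $g=0$. Therefore
$$\ell^2-2L_i^0\ell\le(\ell-L_i^0)^2\le2(L_i^1)^2\ell F(X),$$
and so $\ell\le2L_i^0+2(L_i^1)^2F(X)$.

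Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=\min\{1,\max\{0,2-z/\Delta\}\}$, and let $\tilde f=\psi\circ F$. Then $\nabla_i\tilde f=\psi'(F)\nabla_if$. Its pointwise Lipschitz constant in layer $i$ is zero where $F>2\Delta$. Elsewhere it is at most
$$\ell+g^2/\Delta\le5\ell\le10L_i^0+20(L_i^1)^2\Delta.$$
Hence $\tilde f$ is separately smooth with the stated constants. Moreover $\inf\tilde f=0$, and on $\{F\le\Delta\}$ we have $\tilde f=F$ and $\nabla\tilde f=\nabla f$. Apply Theorem 2.2 to $\tilde f$. ∎

## B. Proofs for Compressed Gluon

### B.1 Proof of Lemma 3.2

For $u\in\mathbb R^m$ with $\|u\|_2\le1$, let $\hat u$ be obtained by unbiased random rounding of each entry to an adjacent multiple of $m^{-1/2}$. Then $\|\hat u\|_2\le2$. The integer vector $\sqrt m\,\hat u$ has $\ell_1$-norm at most $2m$, so a unary code describes it in $\mathcal O(m)$ bits.

Put $a=\nu(1+\lfloor\|Z\|_{(i)\star}/\nu\rfloor)$. Define a random atom $A$ as follows, with $A=0$ on any remaining probability.

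- For the Euclidean norm, $A$ is the random rounding of $Z/a$.
- For the spectral norm, take a singular value decomposition $Z=\sum_js_ju_jv_j^\top$. With probability $s_j/a$, let $A=\hat u_j\hat v_j^\top$, using independent roundings.
- For the maximum norm, let $A=\operatorname{sign}(Z_j)e_j$ with probability $|Z_j|/a$.

In each case $\mathbb E[A]=Z/a$ and $\|A\|_2\le4$, and $A$ takes $\mathcal O(d_i\ln(2d_i)/\rho_i^2)$ bits.

Draw a Poisson variable $J$ with mean $\lambda=16\rho_i^2/\omega$ from the shared randomness. Let $Q_i(Z)=(a/\lambda)\sum_{j\le J}A_j$, where the $A_j$ are independent copies of $A$. Its mean is $Z$, and its variance is $a^2\,\mathbb E\|A\|_2^2/\lambda\le\omega a^2/\rho_i^2$.

Nothing is sent if $J=0$. Otherwise the worker sends the atoms, together with $a/\nu$ in unary. Since $\Pr(J\ge1)\le\lambda\le16d_i/\omega$, the bound on the bits follows. ∎

### B.2 Proof of Theorem 3.3

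Let $r=p\eta=\nu/\Lambda$ and $F^\tau=f^\tau-\inf f^\tau$. By Lemma A.1, for $k\le K$,
$$\sqrt{F^\tau(X^k)}\big/r\le\sqrt{\bar\Delta}\big/r+K\le97\Lambda\bar\Delta/\epsilon^2.\tag{7}$$
The right side of (4) is increasing in $r$. Since $\ln\Lambda\le\Lambda/2$, we also have $4+\ln(100\Lambda p\bar\Delta/\epsilon^2)\le\Lambda$. Theorem 2.2 therefore gives the deterministic bound
$$\|\nabla_if^\tau(Y)-\nabla_if^\tau(X^k)\|_{(i)\star}\le r\Lambda=\nu\qquad\text{for all }Y\in[X^k,X^{k+1}].\tag{8}$$
By averaging, (8) holds for $f$ as well.

Write $e_i^k=\|g_i^k-\nabla_if(X^k)\|_{(i)\star}$. The LMO step satisfies
$$\langle\nabla_if(X^k),X_i^{k+1}-X_i^k\rangle\le-\eta\|\nabla_if(X^k)\|_{(i)\star}+2\eta e_i^k.$$
Integrating along the segment and using (8), we get
$$f(X^{k+1})\le f(X^k)-r\Big(G(X^k)-\nu-\frac2p\sum_ie_i^k\Big).\tag{9}$$

The choice of $B$ gives $\mathbb E\|h_i^{\tau,k}-\nabla_if^\tau(X^k)\|_{(i)\star}^2\le\nu^2$. By (8) and Minkowski's inequality,
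$$\mathbb E\big(\|h_i^{\tau,k}-h_i^{\tau,k-1}\|_{(i)\star}+\nu\big)^2\le16\nu^2.\tag{10}$$

By telescoping, $g_i^k-\nabla_if(X^k)$ is a sum of three terms. The first is the current sampling error, and the second is the rounding error at the last refresh. Each has expected dual norm at most $\nu$. The third is $1/n$ times a sum of at most $n\sqrt n$ compression errors.

The compression errors are martingale differences. By Lemma 3.2 and (10), the third term has expected squared dual norm at most
$$n^{-2}\cdot n\sqrt n\cdot16\omega\nu^2=16\nu^2.$$
Hence $\mathbb E[e_i^k]\le6\nu$. Summing (9) gives
$$\mathbb E[G(\hat X)]\le\frac{\Delta}{rK}+13\nu\le\frac\epsilon2+\frac{13\epsilon}{32}\le\epsilon.$$

By Lemma 3.2 and (10), a compressed step costs $\widetilde{\mathcal O}(\sqrt n\,d)$ bits in expectation. By Lemma A.1 and (7), $\mathbb E\|h_i^{\tau,k}\|_{(i)\star}/\nu=\mathcal O(\bar\Delta/\epsilon^2)$. With a logarithmic-length prefix code for the integers, a refresh therefore costs $\widetilde{\mathcal O}(nd)$ bits in expectation. There are at most $1+K/\sqrt n$ refreshes. ∎

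### B.3 Proof of Corollary 3.4

Run the method on the function $\tilde f$ from Appendix A.3. The derivation of (9) holds for arbitrary norms, and now $e_i^k=0$. While $G(X^k)>\epsilon$, each step decreases $\tilde f$ by more than $31r\epsilon/32$. The iterates thus remain in $\{f-\inf f\le\Delta\}$, where the runs on $f$ and $\tilde f$ coincide. This cannot continue for $K$ steps, because $Kr\epsilon\ge2\Delta$. ∎

### B.4 Proof of Proposition 3.5

Conditionally on $X^k$ and the chosen layer, the gradient estimate has expected error at most $2\nu$. Smoothness in that layer gives
$$\mathbb E[f(X^{k+1})\mid X^k]\le f(X^k)-\eta G(X^k)+4\eta\nu+\eta^2/2.$$
Hence $\mathbb E[G(\hat X)]\le\Delta/(\eta K)+4\nu+\eta/2\le\epsilon$. Lemma A.1 gives $\sqrt{F^\tau(X^k)}\le\sqrt{\bar\Delta}+K\eta$. As in Appendix B.2, a step then costs $\widetilde{\mathcal O}(nd/p)$ bits in expectation. ∎

## C. Proofs for the Lower Bound

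In this appendix $|\cdot|$ is the Euclidean norm, and $c,C$ are absolute constants that may change between lines. We take $X^0=0$ and first work with Euclidean layers.

### C.1 The Hard Instance

Write $X_i=(w_i,y_i)\in\mathbb R^D\times\mathbb R^D$, and put
$$w=p^{-1/2}\sum_iw_i,\qquad y=(y_1,\dots,y_p)\in\mathbb R^N,\qquad N=pD.$$
On $\mathbb R^N$ we use the mutually dual norms
$$[y]_1=p^{-1/2}\sum_i|y_i|,\qquad[y]_\infty=p^{1/2}\max_i|y_i|.$$
They satisfy $[y]_1\le|y|\le[y]_\infty$. Let $T\ge1$ be an integer, and assume
$$n\ge C,\qquad D\ge C\big(n+T\ln(npKT)\big).\tag{11}$$

**Scalar functions.** Fix $C^\infty$ functions with the following properties.

- $\varphi$ is odd, $0\le\varphi'\le1$, $\varphi(a)=a$ on $[-1,1]$, and $\varphi$ is constant on $[2,\infty)$. Thus $|\varphi|\le2$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\Gamma(a)=1-\Psi(2a)$. It equals $1$ for $a\le1/4$ and $0$ for $a\ge1/2$.
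- $\kappa$ is supported on $[-2\gamma,2\gamma]$, satisfies $|\kappa|\le2\gamma$, and has $\kappa(a)=a$ on $[-\gamma,\gamma]$. The constant $\gamma$ is chosen below.

Define the soft projection $\pi_R(u)=R\varphi(|u|/R)\,u/|u|$, with $\pi_R(0)=0$. It is the identity on $\{|u|\le R\}$ and is bounded by $2R$. It is $1$-Lipschitz, and its Jacobian is $(C/R)$-Lipschitz.

**The chain.** For $x,z\in\mathbb R^T$, with $x_0:=1$, let
$$H(x,z)=-\sum_{s=1}^T\Psi(x_{s-1})\big[2+\varphi(x_s)-\kappa(x_s)\Gamma(z_s)\big].$$
Each bracket lies in $[0,5]$. Each variable occurs in at most two summands, so $\nabla H$ is Lipschitz with a constant independent of $T$. Define also
$$S_s=\{x:\ x_1,\dots,x_{s-1}\ge1,\ |x_s|\le1/4\},\qquad\theta_s(x)=1-\Psi\big(16\operatorname{dist}^2(x,S_s)\big).$$
The sets $S_s$ are convex and at mutual distance at least $3/4$. The function $\theta_s$ equals $1$ on $S_s$ and vanishes at distance $1/4$ or more. Hence at most one $\theta_s$ is nonzero near any point. The gradients $\nabla\theta_s$ are bounded and Lipschitz, with absolute constants.

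We choose the remaining parameters in the following order.

1. Take an absolute constant $\mu\in(0,1]$ with $7\mu\sup|\nabla\theta_s|\le1/8$.
2. Take an absolute constant $\gamma\in(0,1/8]$ such that $|\nabla_zH|\le\mu/200$ for $|z|\le8$. This is possible because $|\nabla_zH|\le2\gamma\sup|\Gamma''|\,|z|$.
3. Take an absolute constant $C_1$ with $|\nabla_xH|\le C_1\sqrt T$, and put $R=4(C_1\sqrt T+1)$.

**The local losses.** Let $U=[u_1,\dots,u_T]$ be a uniformly random orthonormal frame in $\mathbb R^D$. Independently, let $v_s$ and $\zeta_s^\tau$ be i.i.d. $\mathcal N(0,I_N/N)$. Put
$$Z_s^\tau=v_s+\frac{\sqrt n}{100}\,\zeta_s^\tau,\qquad x=U^\top\pi_R(w),\qquad\hat y_i=\pi_{2/\sqrt p}(y_i),\qquad z_s=\langle v_s,\hat y\rangle .$$
Note that $|\hat y|\le4$. Define
$$f^\tau(X)=H(x,z)+\frac{|w|^2}8+\mu\left[\frac{|y|^2}2-9\sqrt n\sum_{s=1}^T\theta_s(x)\,\varphi\Big(\frac{\langle Z_s^\tau,y\rangle}{9\sqrt n}\Big)\right].\tag{12}$$

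Call the instance *regular* if the following hold for all $i$ and $s$.

- The $i$-th block of $D$ rows of $[v_1,\dots,v_T]$ has operator norm at most $2/\sqrt p$.
- The $i$-th block of $D$ rows of $[\zeta_s^1,\dots,\zeta_s^n]$ has operator norm at most $3/\sqrt p$.
- $|v_s|^2\ge7/8$.

A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). Together with the chi-squared tail bound and (11), this shows that the instance is regular with probability at least $0.99$.

For a regular instance and any numbers $|a_\tau|\le1$,
$$[v_s]_\infty\le2,\qquad[Z_s^\tau]_\infty\le3\sqrt n,\qquad|z|\le8,\qquad\Big[\frac1n\sum_\tau a_\tau(Z_s^\tau-v_s)\Big]_\infty\le0.03.\tag{13}$$
Let $e$ be the $y$-gradient of $H(x,z)$. Differentiating the average $f$ of (12) gives
$$\nabla_yf=e+\mu(y-m),\qquad m=\sum_s\frac{\theta_s(x)}n\sum_\tau\varphi'\Big(\frac{\langle Z_s^\tau,y\rangle}{9\sqrt n}\Big)Z_s^\tau.\tag{14}$$
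Here $[e]_\infty\le2|\nabla_zH|\le\mu/100$ and $[m]_\infty\le2.03$.

### C.2 Three Lemmas

**Lemma C.1.** *For a regular instance, every $f^\tau$ is separately smooth with constant $\ell=C(1+\sqrt n/p)$. Moreover,*
$$f(0)-\inf f\le8T,\qquad f^\tau(0)-\inf f^\tau\le24\sqrt n\,T.$$

*Proof.* Fix all layers except $X_i$. As functions of $X_i$:

- $x$ has a Jacobian of norm at most $p^{-1/2}$, which is $C/(pR)$-Lipschitz.
- $z$ has a Jacobian of norm at most $2p^{-1/2}$, which is $C$-Lipschitz.
- $\langle Z_s^\tau,y\rangle/(9\sqrt n)$ is affine, with gradient of norm at most $p^{-1/2}$.

By the chain rule, the gradient of $H(x,z)$ in $X_i$ has Lipschitz constant at most
$$C/p+C\sup|\nabla_xH|/(pR)+C\sup_{|z|\le8}|\nabla_zH|\le C.$$
The quadratic terms contribute at most $1$. Locally, the last sum in (12) has at most one nonzero term, so it contributes at most $C\sqrt n/p$.

Next, $f^\tau(0)\le0$ and $f^\tau\ge-5T-18\sqrt n$, which gives the local gap. For the average, $|m|\le2.03$ everywhere. The mean of the brackets in (12) is therefore at least $|y|^2/2-2.03|y|\ge-3$. Hence $f\ge-5T-3\ge-8T$. ∎

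**Lemma C.2.** *For a regular instance, if $p^{-1/2}\sum_i|\nabla_if(X)|<\mu/8$, then $x_s\ge1$ for every $s$.*

*Proof.* The hypothesis gives $|\nabla_wf|<1/8$ and $[\nabla_yf]_1<\mu/8$. By (14),
$$[y-m]_1\le0.135,\qquad\text{and hence}\qquad[y]_1<3.\tag{15}$$
By (13), every argument of $\varphi$ in the last sum of (12) lies in $[-1,1]$. With $\bar Z_s=\frac1n\sum_\tau Z_s^\tau$, we obtain
$$m=\sum_s\theta_s(x)\bar Z_s,\qquad\nabla_wf=\frac w4+\pi_R'(w)^\top U(\nabla_xH-q),$$
where $q=\mu\sum_s\langle\bar Z_s,y\rangle\nabla\theta_s(x)$. Since $|\langle\bar Z_s,y\rangle|<7$, we have $|q|\le1/8$.

If $|w|\ge R$, then $|\nabla_wf|\ge R/4-C_1\sqrt T-1/8=7/8$, a contradiction. So $\pi_R$ is the identity near $w$.

Suppose that $s$ is the first index with $x_s<1$. Then $\Psi(x_{s-1})=1$. The summand $s+1$ of $H$, if present, is nonincreasing in $x_s$. Therefore
$$\langle u_s,\nabla_wf\rangle\le\frac{x_s}4-\varphi'(x_s)+\kappa'(x_s)\Gamma(z_s)+\frac18.$$
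For every $a<1$ we have $a/4-\varphi'(a)\le-1/4$. Since $|\nabla_wf|<1/8$, it follows that $\kappa'(x_s)\Gamma(z_s)\ne0$. Thus $|x_s|\le1/4$ and $z_s<1/2$.

In particular $x\in S_s$, so $m=\bar Z_s$. By (13) and (15), $[y-v_s]_1\le0.165$. The map $y\mapsto\hat y$ fixes $v_s$ and is $1$-Lipschitz in each block. Hence
$$z_s\ge|v_s|^2-[v_s]_\infty\,[y-v_s]_1\ge0.875-0.33>\tfrac12,$$
a contradiction. ∎

The third lemma bounds the progress possible within one stage. Its first step is the Fisher information bound of Barnes and Özgür (2021), converted to mutual information as in Aras et al. (2019). Its second step handles queries that depend on a worker's private data.

**Lemma C.3.** *There is an absolute constant $c_0>0$ with the following property. Let $v,g^1,\dots,g^n$ be independent $\mathcal N(0,I_N)$ vectors, and give worker $\tau$ the input $Y^\tau=\sqrt\beta\,v+g^\tau$. The workers write at most $b$ bits on the board. Each worker then lists at most $K$ vectors in the unit ball, depending on the board and on its own input. Suppose*
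$$\beta\le c_0,\qquad\beta b\le c_0N,\qquad\ln(2nK)\le c_0N.$$
*Then the probability that some listed vector $u$ has $\langle v,u\rangle>\sqrt N/16$ is at most $1/10$.*

*Proof.* Fix the randomness of the protocol. The transcript $\Pi$ takes at most $2^b$ values, and the inputs leading to a value $\pi$ form a product set $\prod_\tau A_\pi^\tau$. Discard transcripts of probability zero, and put
$$q_\pi^\tau(v)=\Pr(Y^\tau\in A_\pi^\tau\mid v),\qquad q_\pi(v)=\prod_\tau q_\pi^\tau(v)=\Pr(\Pi=\pi\mid v).$$

**Step 1: the board carries little information about $v$.** Let $m^\tau=\mathbb E[g^\tau\mid v,\Pi]$. Differentiating the Gaussian density gives
$$\nabla\ln q_\Pi(v)=\sqrt\beta\sum_\tau m^\tau.$$
Given $(v,\Pi)$, the $g^\tau$ are independent. So for $\tau\ne\tau'$ we have $\mathbb E\langle m^\tau,m^{\tau'}\rangle=\mathbb E\langle g^\tau,g^{\tau'}\rangle=0$.

A standard Gaussian vector conditioned on an event of probability $q$ has a mean $\bar m$ with $|\bar m|^2\le2\ln(1/q)$. Indeed, Jensen's inequality gives $e^{|\bar m|^2}\le e^{|\bar m|^2/2}/q$. Applying this to $(g^1,\dots,g^n)$ yields
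$$\mathbb E|\nabla\ln q_\Pi(v)|^2=\beta\,\mathbb E\sum_\tau|m^\tau|^2\le2\beta\,\mathbb E\ln\frac1{q_\Pi(v)}\le2\beta b.$$
The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathbb E[q\ln(q/\mathbb Eq)]\le\frac12\mathbb E[|\nabla q|^2/q]$ for smooth $q>0$. Apply it to each $q_\pi$ and sum over $\pi$. With $r_1:=q_\Pi(v)/\Pr(\Pi)$, this gives
$$\mathbb E[\ln r_1]\le\beta b.$$

**Step 2: change of measure.** For each $\tau$, define a law $\mathbb Q^\tau$ for $(v,\Pi,Y^\tau)$ as follows. The variables $v$ and $\Pi$ are independent, with their true marginals. Given both, $Y^\tau$ is a standard Gaussian vector conditioned on $A_\Pi^\tau$.

Under $\mathbb Q^\tau$ the list of worker $\tau$ is independent of $v$, so it succeeds with probability at most $Ke^{-N/512}$. The true law has density $r_1r_2^\tau r_3^\tau$ with respect to $\mathbb Q^\tau$, where
$$r_2^\tau=\exp\big(\sqrt\beta\langle v,Y^\tau\rangle-\beta|v|^2/2\big),\qquad r_3^\tau=q_\Pi^\tau(0)/q_\Pi^\tau(v).$$

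Under the true law, $\mathbb E[1/r_1]\le1$, and so $\mathbb E(\ln r_1)_+\le\beta b+1$. We also have $\mathbb E[r_2^\tau\mid v]=e^{\beta|v|^2}$ and
$$\mathbb E[r_3^\tau\mid v]=\sum_\pi q_\pi^\tau(0)\prod_{\tau'\ne\tau}q_\pi^{\tau'}(v)=1.$$
The last sum equals one because it is the total mass of the transcript when worker $\tau$ receives pure noise.

By Markov's inequality and a union bound, outside an event of probability $4/50$ we have, for all $\tau$,
$$\ln r_1\le50(\beta b+1),\qquad|v|^2\le50N,\qquad r_2^\tau\le50n\,e^{\beta|v|^2},\qquad r_3^\tau\le50n.$$
The probability of success is therefore at most
$$\frac4{50}+nK(50n)^2\exp\Big(50(\beta b+1+\beta N)-\frac N{512}\Big).$$
This is at most $1/10$ when $c_0$ is small enough. ∎

### C.3 Proof of Theorem 4.1

We first prove a statement about the unscaled instance.

**Claim.** *Assume (11). Suppose that on every regular instance a $K$-round protocol outputs, with probability at least $1/2$, a point with $p^{-1/2}\sum_i|\nabla_if|<\mu/8$. Then it writes at least $c\,nNT$ bits in expectation on some regular instance.*

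**Step 1: what a query reveals.** Let $f_s^\tau$ be the function (12) with $u_s,\dots,u_T$ replaced by zero. Since $\Psi(0)=\kappa(0)=0$ and the functions $\theta_{s'}$ with $s'>s$ then vanish, $f_s^\tau$ depends only on
$$u_1,\dots,u_{s-1},\qquad v_1,\dots,v_{s-1},\qquad Z_1^\tau,\dots,Z_s^\tau.$$
Near any point with $|x_{s'}|<\gamma$ for all $s'\ge s$, the function $f^\tau$ coincides with
$$\tilde f_s^\tau:=f_s^\tau+\Psi(x_{s-1})\,x_s\,\big(\Gamma(z_s)-1\big).\tag{16}$$
At points with $z_s\le1/4$, the functions $\tilde f_s^\tau$ and $f_s^\tau$ have the same value and gradient.

**Step 2: an ideal run.** Run the protocol in stages $s=1,\dots,T$, answering the queries of stage $s$ with $\tilde f_s^\tau$. Stage $s$ is *completed* at the end of its first round containing a query with $z_s>1/4$. The run stops after stage $T$ or after round $K$.

Let $\mathcal F_s$ be generated by the randomness of the protocol and by all $u_{s'},v_{s'},\zeta_{s'}^\tau$ with $s'<s$. The history before stage $s$ is $\mathcal F_s$-measurable.

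If stage $s$ is reached, define its *continuation* by running the protocol from the start of that stage through round $K$, answering every query with $f_s^\tau$. By Step 1, the bits and queries of stage $s$ form an initial part of the continuation. Given $\mathcal F_s$, the continuation is a communication protocol in which the only input of worker $\tau$ is $Z_s^\tau$.

**Step 3: the ideal run agrees with the real run.** Given $\mathcal F_s$ and all $Z_s^\tau$, the continuation has at most $nK$ fixed queries. Each $u_{s'}$ with $s'\ge s$ is then uniform on the unit sphere of a subspace of dimension at least $D-T$. Since $|\pi_R|\le2R$, concentration on the sphere gives
$$\Pr(|x_{s'}|\ge\gamma)\le2\exp\Big(-\frac{\gamma^2(D-T)}{8R^2}\Big)$$
for each query. Recall that $R^2\le CT$, and take a union bound over $nKT^2$ events. By (11), with probability at least $0.99$, every query of every stage $s$ has $|x_{s'}|<\gamma$ for all $s'\ge s$.

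On this event, (16) and induction on the rounds show that the real and ideal runs agree until the ideal run stops. Every query of the ideal run also has $x_T<1$. By Lemma C.2, success on a regular instance then requires all $T$ stages to be completed.

**Step 4: most stages are expensive.** Put $\beta=10^4/n$ and $b=\lfloor c_0N/\beta\rfloor$. Condition on $\mathcal F_s$, and cut off the continuation before its $(b+1)$-st bit. Apply Lemma C.3 with
$$v=\sqrt N\,v_s,\qquad Y^\tau=100\sqrt{N/n}\;Z_s^\tau,$$
letting each worker list the vectors $\hat y/4$ of its queries. The hypotheses hold by (11). Thus stage $s$ is completed with at most $b$ bits with probability at most $1/10$.

By Markov's inequality, this happens for $T/2$ or more stages with probability at most $1/5$. Combining this with Step 3, with probability at least
$$0.99\cdot\tfrac12-0.01-0.2>\tfrac14$$
the instance is regular and the real run writes at least $Tb/2$ bits. Some regular instance therefore has expected cost at least $Tb/8\ge c\,nNT$. This proves the claim.

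**Step 5: standard norms.** We use the following form of Dvoretzky's theorem (Figiel et al., 1977). Suppose a norm satisfies $\|\cdot\|\le\rho\|\cdot\|_2$, and let $g$ be a standard Gaussian vector. Then for every integer $k\le c(\mathbb E\|g\|/\rho)^2$ there is a $k$-dimensional subspace on which the norm is within a factor $2$ of a multiple of $\|\cdot\|_2$.

For standard norms, $\mathbb E\|g\|_{(i)\star}\ge c\rho_i\sqrt{d_i}$. This is immediate for the Euclidean and maximum norms. For the spectral norm it follows from
$$(\mathbb E\|g\|_2)^2\le\mathbb E\|g\|_{(i)\star}\;\mathbb E\|g\|_{(i)},\qquad\mathbb E\|g\|_{(i)}\le2\sqrt{d_i}/\rho_i.$$
Hence, for $D=\lfloor cd_{\min}\rfloor$, there are linear maps $W_i:\mathcal S_i\to\mathbb R^{2D}$ with
$$\tfrac12|u|\le\|W_i^\top u\|_{(i)\star}\le|u|\qquad\text{for all }u.$$
By duality, $|W_iX_i|\le\|X_i\|_{(i)}$.

**Step 6: scaling.** With $\ell$ from Lemma C.1, set
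$$\alpha=\frac{48\epsilon\sqrt{\ell p}}{\mu},\qquad T=\Big\lfloor\frac{\Delta}{8\alpha^2}\Big\rfloor,\qquad\hat f^\tau(X)=\alpha^2f^\tau\Big(\frac{W_1X_1}{\alpha\sqrt\ell},\dots,\frac{W_pX_p}{\alpha\sqrt\ell}\Big).$$
Since $\ell p=C(p+\sqrt n)$, the hypotheses of the theorem imply (11) and
$$T\ge\max\Big\{1,\ \frac{c\Delta}{(p+\sqrt n)\epsilon^2}\Big\}.$$

By Lemma C.1, a regular instance gives losses $\hat f^\tau$ that satisfy Assumption 3.1 with $\sigma=0$ and $\bar\Delta=3\sqrt n\,\Delta$. If the unscaled point has $p^{-1/2}\sum_i|\nabla_if|\ge\mu/8$, then the criterion for $\hat f$ satisfies
$$G(X)\ge\frac{\alpha}{2\sqrt\ell}\cdot\frac{\mu}{8\sqrt p}=3\epsilon.$$

A query to $\hat f^\tau$ can be answered with one query to $f^\tau$. By Markov's inequality, a protocol with $\mathbb E[G(\hat X)]\le\epsilon$ therefore yields a protocol as in the claim, with the same communication. On some instance its expected cost is at least
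$$c\,nNT\ge c\,\frac{n\,p\,d_{\min}}{p+\sqrt n}\cdot\frac{\Delta}{\epsilon^2}.\qquad∎$$
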